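# Generic Levitin–Polyak well-posedness of quasiconvex vector optimization problems with polyhedral or symmetric ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether most quasiconvex vector optimization problems are Levitin–Polyak (LP) well-posed with respect to efficient solutions. The feasible set is compact and convex, and the objective ranges over the continuous cone-quasiconvex maps with the uniform metric. The answer depends on the ordering cone. For a polyhedral cone, LP well-posedness is generic on every feasible set if and only if the cone is simplicial. For a symmetric cone, it is generic on every feasible set if and only if the cone is simplicial or irreducible. Thus it is generic for the Pareto, Lorentz and Loewner orders, but not for the product of a Lorentz cone of dimension at least three with a half-line. In the negative cases there is a nonempty open set of ill-posed problems, so no small quasiconvex perturbation restores well-posedness. This happens on every feasible set of dimension at least six in the polyhedral case, and at least two in the symmetric case. The classification extends to finite products of polyhedral cones and cones whose duals have no two-dimensional face.

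**Keywords** Levitin–Polyak well-posedness · Quasiconvexity · Efficiency · Baire category · Ordering cone

**Mathematics Subject Classification** 49K40 · 90C26 · 90C29

## 1 Introduction

Well-posedness guarantees that points with nearly optimal values lie near actual solutions. Tykhonov [22] formulated it for feasible minimizing sequences, and Levitin and Polyak [15] admitted sequences that are only asymptotically feasible. Since individual problems can be ill-posed, a central theme of the scalar theory is that most problems in a natural class are well-posed. See [11,17] for convex problems and [3] for quasiconvex ones.

For vector problems, Huang and Yang [9] studied Levitin–Polyak (LP) well-posedness with respect to weakly efficient solutions. Other notions of well-posedness were established under quasiconvexity assumptions in [5,18]. Lalitha and Chatterjee [14] defined LP well-posedness with respect to efficient solutions. Under boundedness assumptions, they proved that a continuous quasiconvex problem is LP well-posed exactly when its efficient set is compact. However, efficient sets need not be closed even for convex problems [1]. Their characterization therefore leaves open whether a typical quasiconvex problem is well-posed.

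Genericity results are available for smaller classes. Todorov [21] treated linear semi-infinite vector problems. Rocca [19] showed that a generic cone-convex problem is well-posed, in the sense of Dentcheva and Helbig, at some efficient point. A convex problem can be regularized by adding a small strictly convex term, but this operation does not preserve quasiconvexity.

In this paper, we settle the question for all polyhedral and all symmetric ordering cones, for continuous objectives on compact convex sets. Call a cone of dimension at least three *round* if its dual has no two-dimensional face. Our main result, Theorem 7.1, concerns finite products of polyhedral and round cones. If such a cone is simplicial or round, LP well-posedness is generic. Otherwise, on every feasible set of dimension at least six, the ill-posed problems have nonempty interior in the space of quasiconvex problems. The reason is that linear relations among the extreme rays of the dual cone can force all quasiconvex maps near a given one to have a constant component on an open set.

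Section 2 contains the preliminaries, and Sect. 3 gives sufficient conditions for genericity. In Sect. 4, we study equalities that survive quasiconvex perturbations. Sections 5 and 6 construct open sets of ill-posed problems for product cones and polyhedral cones, respectively. The characterizations are given in Sect. 7 and the conclusions in Sect. 8.

## 2 Preliminaries

Throughout, an ordering cone $C\subseteq\mathbb R^p$ is closed, convex and pointed, with nonempty interior. We write $y\le y'$ if $y'-y\in C$, and $y<y'$ if $y'-y\in\operatorname{int}C$. Linear forms are identified with vectors, and $\ell f$ means $\ell\circ f$. The closed ball is denoted by $B(x,r)$, and $t_+=\max\{t,0\}$.

Let $C^*$ be the dual cone and fix $c\in\operatorname{int}C$. The set $\Omega=\{\ell\in C^*:\ell(c)=1\}$ is a compact base of $C^*$. We denote its set of extreme points by $V$.

**Definition 2.1** A cone is *simplicial* if it is generated by linearly independent vectors. The cone $C$ is *round* if $p\ge3$ and $C^*$ has no two-dimensional face, that is, $\Omega$ has no one-dimensional face.

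Every cone of dimension at least three whose boundary is smooth away from the origin is round. So is the cone of positive semidefinite matrices of any order $n\ge2$.

Let $S\subseteq\mathbb R^m$ be nonempty, compact and convex, let $f:S\to\mathbb R^p$ be continuous, and consider

$$\text{(P)}\qquad \min_{x\in S}f(x).$$

A point $x\in S$ is *efficient* if no $z\in S$ satisfies $f(z)\le f(x)$ and $f(z)\ne f(x)$. It is *weakly efficient* if no $z\in S$ satisfies $f(z)<f(x)$. These points form the sets $\operatorname{Eff}(f,S)\subseteq\operatorname{WEff}(f,S)$, and the second set is closed. Minimizing $\ell f$, for some $\ell\in\operatorname{int}C^*$, over $\{z\in S:f(z)\le f(x)\}$ gives the *domination property*: for each $x\in S$ there is $e\in\operatorname{Eff}(f,S)$ with $f(e)\le f(x)$.

**Definition 2.2** [16] A map $f$ on a convex set is *quasi $C$-convex* if $\{x:f(x)\le y\}$ is convex for every $y\in\mathbb R^p$.

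We use the following theorem of Benoist, Borwein and Popovici without further mention.

**Lemma 2.1** [4] A map $f$ is quasi $C$-convex if and only if $\ell f$ is quasiconvex for every $\ell\in V$.

Let $\mathcal Q(S)$ be the set of continuous quasi $C$-convex maps on $S$, with the uniform metric. It is complete by Lemma 2.1. A property is *generic* if it holds on a dense $G_\delta$ subset of $\mathcal Q(S)$.

In the next definition, $f$ is extended continuously to $\mathbb R^m$ in any way.

**Definition 2.3** [14] A sequence $\{x_n\}$ in $\mathbb R^m$ is *LP minimizing* if $d(x_n,S)\to0$ and $d(f(x_n),f(\operatorname{Eff}(f,S)))\to0$. Problem (P) is *LP well-posed* if each such sequence has a subsequence converging to an efficient point.

The choice of extension is irrelevant, by the following form of [14, Theorem 3.1 and Lemma 4.2].

**Lemma 2.2** Problem (P) is LP well-posed if and only if $\operatorname{Eff}(f,S)$ is closed.

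*Proof* A sequence of efficient points is LP minimizing, which gives necessity. If the efficient set is closed, its image is compact. Every LP minimizing sequence then has a cluster point in $S$ whose value belongs to this image. □

A function $u:\mathbb R^m\to\mathbb R$ is *semiconvex* if $u+L\|\cdot\|^2$ is convex for some $L$. It is *strongly convex* if $u-\varepsilon\|\cdot\|^2$ is convex for some $\varepsilon>0$. Convex functions, functions with Lipschitz gradient, and their sums are semiconvex. We need two ways of constructing quasiconvex functions.

**Lemma 2.3** Let $u$ be quasiconvex and $\beta\ge0$ quasiconcave on a convex set. If $u$ attains its minimum at every point where $\beta>0$, then $u-\beta$ is quasiconvex.

*Proof* We may assume $\beta\not\equiv0$. Below the level $\min u$, the sublevel sets of $u-\beta$ are superlevel sets of $\beta$. At all other levels they are those of $u$. □

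**Lemma 2.4** Let $u$ be semiconvex and $q$ strongly convex. If $u$ is quasiconvex on $\{q\le0\}$, then $h=u+\Lambda q_+$ is quasiconvex on $\mathbb R^m$ for all large $\Lambda$.

*Proof* Take $\Lambda>0$ so large that $u+\Lambda q$ is convex, and restrict to a line. If $q\ge0$ there, then $h$ is convex. Otherwise $\{q\le0\}=[a,b]$ with $a<b$. Let $t_0$ minimize $u$ on $[a,b]$.

If $t_0<b$, then $u$ is nondecreasing on $[t_0,b]$, and semiconvexity gives $u'(b+)\ge u'(b-)\ge0$. As $q'(b+)\ge0$, the convex function $u+\Lambda q$ is nondecreasing on $[b,\infty[$. Hence $h$ is nondecreasing on $[t_0,\infty[$. If $t_0=b$, then $h$ is convex on $[t_0,\infty[$.

Similarly, on $]-\infty,t_0]$ the function $h$ is nonincreasing if $t_0>a$, and convex if $t_0=a$. Since $t_0$ cannot equal both endpoints, $h$ is quasiconvex on the line. □

## 3 Generic LP well-posedness and sufficiency conditions

The first lemma is a tool, for which no priority is claimed. It uses an argument of Dubins [6] on extreme points of sections. Maps with property (i) are the $*$-quasiconvex maps of [12], and the deduction of (ii) and (iii) from (i) is standard.

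**Lemma 3.1** If $C$ is round and $f\in\mathcal Q(S)$, then

(i) $\lambda f$ is quasiconvex for every $\lambda\in C^*$;

(ii) $f(z)\in[f(x),f(x')]-C$ whenever $x,x'\in S$ and $z\in[x,x']$;

(iii) $f(S)+C$ is convex.

*Proof* Let $\lambda\in\Omega$, $z\in[x,x']$ and $y=f(x)-f(x')$. We may assume $\lambda(y)\ge0$. An extreme point of $\{\ell\in\Omega:\ell(y)=\lambda(y)\}$ cannot be relatively interior to a face of $\Omega$ of dimension at least two. By roundness, it belongs to $V$. Thus $\lambda$ is a convex combination of forms $\ell\in V$ with $\ell(y)\ge0$. Each of these satisfies $\ell f(z)\le\ell f(x)$, which proves (i). Assertion (ii) follows by separation.

Now let $y\in\operatorname{conv}f(S)$. The function $\lambda(f(z)-y)$ is continuous, quasiconvex in $z$ and linear in $\lambda$, on a product of compact convex sets. Sion's minimax theorem [20] gives

$$\min_{z\in S}\max_{\lambda\in\Omega}\lambda(f(z)-y)=\max_{\lambda\in\Omega}\min_{z\in S}\lambda(f(z)-y)\le0.$$

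Hence $y\in f(S)+C$, which proves (iii). □

**Theorem 3.1** If one of the following conditions holds:

(i) $C$ is round;

(ii) $C$ is simplicial;

(iii) $\dim S\le1$;

then $\mathcal G=\{f\in\mathcal Q(S):\operatorname{Eff}(f,S)=\operatorname{WEff}(f,S)\}$ is a dense $G_\delta$ set. In particular, LP well-posedness is generic.

*Proof* Let $\mathcal A_n$ consist of those $f$ for which there are $x\in\operatorname{WEff}(f,S)$ and $x'\in S$ with $f(x')\le f(x)$ and $\|f(x)-f(x')\|\ge1/n$. Compactness of $S$ shows that $\mathcal A_n$ is closed. Hence $\mathcal G$, the complement of $\bigcup_n\mathcal A_n$, is a $G_\delta$ set. Its members are LP well-posed by Lemma 2.2. It remains to approximate a given $f\in\mathcal Q(S)$.

(i) We perturb in the outcome space. Choose a basis $\ell_1,\dots,\ell_p$ contained in $C^*$ and put

$$\Phi(y)=y+\varepsilon\sum_{i=1}^p\exp(\ell_i(y))\,c,\qquad g=\Phi\circ f.$$

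Then $g\to f$ uniformly as $\varepsilon\downarrow0$. The map $\Phi$ preserves $\le$, and

$$\Phi(ty+(1-t)y')<t\Phi(y)+(1-t)\Phi(y')\qquad(y\ne y',\ 0<t<1).$$

Lemma 3.1(ii) therefore gives $g\in\mathcal Q(S)$.

Suppose $g(x')\le g(x)$ and $g(x')\ne g(x)$. Then $f(x')\ne f(x)$. By Lemma 3.1(iii), some $z\in S$ satisfies $f(z)\le\frac12(f(x)+f(x'))$. It follows that $g(z)<\frac12(g(x)+g(x'))\le g(x)$. Thus $g\in\mathcal G$.

In the other two cases, we approximate $f$ by a map $g$ such that $\ell g$ is strictly quasiconvex for each $\ell\in V$. Such a map is in $\mathcal G$, because $g(x')\le g(x)$ and $x'\ne x$ imply $g(\frac12(x+x'))<g(x)$.

(ii) We may take $C=\mathbb R^p_+$ and treat each component $u$ separately, assuming $\min u=0$. The approximation is classical (compare [13]). Given $\varepsilon>0$, let $L_k=\{u\le k\varepsilon\}$ for $0\le k\le n$, where $n\varepsilon\ge\max u$. Choose $\delta>0$ such that $u(x)<(k+1)\varepsilon$ whenever $x\in S$ and $d(x,L_k)\le2\delta$. Choose $\eta>0$ with $\eta\|x\|^2\le\delta$ on $S$.

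Let $\vartheta_k:[0,\infty[\,\to[-\varepsilon,(k+1)\varepsilon]$ be continuous and strictly increasing, with $\vartheta_k(\delta)=0$ and $\vartheta_k(2\delta)\ge k\varepsilon$. Then

$$v(x)=\max_k\vartheta_k\big(d(x,L_k)+\eta\|x\|^2\big)$$

is strictly quasiconvex. The terms with $x\in L_k$ are nonpositive, and the others are at most $u(x)+\varepsilon$. If $u(x)\ge(k+1)\varepsilon$, the $k$th term is at least $k\varepsilon$. Since also $v\ge-\varepsilon$, we obtain $|v-u|\le2\varepsilon$.

(iii) We may assume that $S$ is an interval in $\mathbb R$, and we use Gaussian smoothing as in [10]. Let $h$ be a fine piecewise affine interpolant of $f$, extended with derivative $-c$ to the left of $S$ and $c$ to the right. Let $g$ be its convolution with a Gaussian density of small variance $\varepsilon$.

For $\ell\in V$, there is $t_0$ such that $(t-t_0)(\ell h)'(t)\ge0$ almost everywhere. The derivative $(\ell g)'(x)$ has the sign of

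$$\int(\ell h)'(t)\exp\Big(\frac{(x-t_0)(t-t_0)}{\varepsilon}-\frac{(t-t_0)^2}{2\varepsilon}\Big)dt.$$

This expression is strictly increasing in $x$, so $\ell g$ is strictly quasiconvex. □

## 4 Equalities preserved under quasiconvex perturbations

A *triple* $(k,a,b)$ will always consist of distinct points with $a\in\,]k,b[$. For a quasiconvex function $u$,

$$u(k)<u(a)\ \Longrightarrow\ u(a)\le u(b).\tag{1}$$

The hypothesis of (1) persists under small uniform perturbations. If a positive combination of several such conclusions is an identity, each conclusion must be an equality. This motivates the following notion.

**Definition 4.1** Let $f:\mathbb R^m\to\mathbb R^p$ be continuous, let $\ell\in V$, and let $Z$ be a compact set containing $k,a,b$. The triple $(k,a,b)$ is *locked* for $(f,\ell)$ on $Z$ if $\ell f(k)<\ell f(a)$ and there is $\delta>0$ with the following property. Whenever $S\supseteq Z$ is compact and convex, $g\in\mathcal Q(S)$ and $\|g-f\|<\delta$ on $Z$, we have $\ell g(a)=\ell g(b)$.

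For a triple, put $\tau=\|a-b\|/(2\|k-b\|)$. One equality forces constancy on a larger set.

**Lemma 4.1** Let $D=-D$ be convex, and let $u$ be quasiconvex on a convex set containing $b$ and $k+D$. If $u(a)=u(b)$ and $u<u(a)$ on $k+D$, then $u=u(a)$ on $\frac12(a+b)+\tau D$.

*Proof* Let $z=\frac12(a+b)+\tau d$ with $d\in D$. Since $z=(1-\tau)b+\tau(k+d)$, we have $u(z)\le u(a)$. Put $\tau'=\|a-b\|/(2\|k-a\|)>\tau$ and $k'=k-(\tau/\tau')d\in k+D$. Then $z=a+\tau'(a-k')$, so (1) gives $u(a)\le u(z)$. □

The vectors $\gamma_je_j$ below are a planar projection of a Gale transform [8].

**Lemma 4.2** Let $\Gamma$ be a closed convex pointed cone spanning a Euclidean space $H$. Let $\lambda_1,\dots,\lambda_N$ generate distinct extreme rays of $\Gamma$, and suppose that they span $H$ after any two are removed. If $m\ge2$, there exist unit vectors $e_j\in\mathbb R^2\times\{0\}\subseteq\mathbb R^m$, vectors $w_j\in H$, and numbers $\gamma_j>0$ and $\theta\in\,]0,1[$ such that

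(i) $\sum_j\gamma_j\,\lambda_j\otimes e_j=0$;

(ii) $\lambda_j(w_j)<0$, while $\lambda_i(w_j)\ge0$ and $\langle e_i,e_j\rangle<\theta$ for $i\ne j$;

(iii) $\lambda\psi_J$ is quasiconvex on $B(0,1)$ for every $\lambda\in\Gamma$ and $J\subseteq\{1,\dots,N\}$, where

$$\psi_J(z)=\sum_{j\in J}(\langle e_j,z\rangle-\theta)_+^2\,w_j.$$

*Proof* On the space of relations $\{r\in\mathbb R^N:\sum r_j\lambda_j=0\}$, any two coordinates are linearly independent. We can therefore choose relations $r,r'$ with $r_ir_j'-r_jr_i'\ne0$ for all $i\ne j$. Writing $(r_j,r_j')=\gamma_je_j$ gives (i), with distinct $e_j$. Take $\theta$ so close to $1$ that the caps $\{z\in B(0,1):\langle e_j,z\rangle\ge\theta\}$ are disjoint.

In a compact base of $\Gamma$, take disjoint relatively open neighbourhoods of the points corresponding to the $\lambda_j$. Each of these points is extreme, so it can be strictly separated from the convex hull of the complement of its neighbourhood. This gives vectors $w_j$ with $\lambda_j(w_j)<0$ such that every $\lambda\in\Gamma$ is negative on at most one of them. Assertion (ii) follows.

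On $B(0,1)$, a nonempty sublevel set of $\lambda\psi_J$ at a negative level is a smaller cap inside one of the caps. At a nonnegative level, it is an intersection of the ball with half-spaces. This proves (iii). □

**Lemma 4.3** Let $f:\mathbb R^m\to\mathbb R^p$ be continuous. Suppose that the following conditions hold:

(i) $\sum_j\gamma_j\,\lambda_j\otimes e_j=0$, where $\gamma_j>0$ and $\|e_j\|=1$;

(ii) $\lambda_j$ is a combination, with positive coefficients, of a finite set $G_j\subseteq V$;

(iii) $\ell f(k_j)<\ell f(0)$ for $\ell\in G_j$, where $k_j=t_je_j$ and $1\le t_j\le2$.

Then, for small $\eta>0$, the triple $(k_j,\eta e_j,-\eta e_j)$ is locked for $(f,\ell)$ on $B(0,3)$, for all $j$ and $\ell\in G_j$.

*Proof* There is $r\in\,]0,1/4[$ such that every $g$ sufficiently close to $f$ on $B(0,3)$ satisfies

$$\ell g(k_j+x)<\ell g(x')\qquad(\|x\|,\|x'\|<r,\ \ell\in G_j).$$

Let such a $g$ be continuous and quasi $C$-convex. Applying (1) to $(k_j+x,x+te_j,x)$ shows that $\ell g$ is nonincreasing in the direction $e_j$ on $\operatorname{int}B(0,r)$. Hence the distributions $\partial_{e_j}(\ell g)$ are nonpositive there.

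By (i) and (ii), a combination of all these distributions with positive coefficients equals $\sum_j\gamma_j\partial_{e_j}(\lambda_jg)=0$. Each of them therefore vanishes, and any $\eta\in\,]0,r[$ has the required property. □

## 5 LP ill-posedness for products of cones

**Definition 5.1** A continuous quasi $C$-convex map $f:\mathbb R^m\to\mathbb R^p$ is *robustly ill-posed* if there is a ball $W$ with the following property. For every compact convex $S\supseteq W$, all $g$ in some neighbourhood of $f|_S$ in $\mathcal Q(S)$ have a nonclosed efficient set.

**Remark 5.1** An $m$-dimensional compact convex set contains $W$ after a suitable affine identification of its affine hull with $\mathbb R^m$. By Lemma 2.2, one robustly ill-posed map on $\mathbb R^m$ therefore gives a nonempty open set of LP ill-posed problems on every such set.

**Theorem 5.1** If the following conditions hold:

(i) $C=C_1\times C_2$, where $C_1$ is round and $C_2$ is any ordering cone of positive dimension;

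(ii) $m\ge2$;

then there is a robustly ill-posed map on $\mathbb R^m$.

*Proof* Choose $c_i\in\operatorname{int}C_i$, and let $\Omega_1,V_1$ correspond to $C_1$.

*Step 1: construction.* No linear hyperplane contains all but finitely many points of $V_1$. Otherwise, a point $\lambda\in V_1$ outside it would be isolated in $V_1$. The compact convex set $\Omega'=\operatorname{conv}\operatorname{cl}(V_1\setminus\{\lambda\})$ would then miss $\lambda$. The cone generated by $\Omega'-\lambda$ would be closed and pointed, and would have an extreme ray $R$. The set $(\lambda+R)\cap\Omega_1$ would be a one-dimensional face, contrary to roundness.

We can thus choose three disjoint bases in $V_1$. Their union $\lambda_1,\dots,\lambda_N$ satisfies the hypothesis of Lemma 4.2 with $\Gamma=C_1^*$. With $J=\{1,\dots,N\}$, put

$$f(z)=\big(\psi_J(z)+\Lambda(\|z\|^2-1)_+c_1,\ \|z\|^2c_2\big).$$

By Lemma 2.4, $f$ is quasi $C$-convex for large $\Lambda$. One value of $\Lambda$ suffices because the gradients of $\lambda\psi_J$, $\lambda\in\Omega_1$, have a common Lipschitz constant.

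Let $S\supseteq B(0,3)$. Apply Lemma 4.3 to the first component, with $k_j=e_j$, and then Lemma 4.1, with $D$ a small ball. Since the $\lambda_j$ span, we obtain a fixed open ball $U$ centred at $0$ such that every $g=(g^1,g^2)\in\mathcal Q(S)$ close enough to $f$ satisfies

$$g^1=y\ \text{ on }U,\qquad \lambda_jg^1(e_j)<\lambda_j(y)\ \text{ for all }j,\tag{2}$$

where $y=g^1(0)$. Shrinking the neighbourhood of $f$, we also have

$$g^2(0)<g^2(z)\qquad(z\in S\setminus U).\tag{3}$$

*Step 2: $y$ is minimal in $g^1(S)$.* Let $T=\{z\in S:g^1(z)\le y\}$ and $T^-=\{z\in T:g^1(z)\ne y\}$. For every $\mu\in\operatorname{int}C_1^*$ we have $T^-=T\cap\{\mu g^1<\mu(y)\}$. Hence $T^-$ is convex by Lemma 3.1(i).

Suppose $z_0\in T^-$, and let $[0,z_1]$ be the longest initial part of $[0,z_0]$ on which $g^1=y$. Then $z_1\in\operatorname{cl}T^-$. Also $z_1\in\operatorname{int}T$, since $0\in\operatorname{int}T$ and $z_1\ne z_0$.

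By (2), there is $\mu_j\in\operatorname{int}C_1^*$ near $\lambda_j$ such that $e_j$ is interior to the convex set $\{\mu_jg^1<\mu_j(y)\}$. The closure of this set contains $z_1$. Therefore $(1-t)z_1+te_j\in T^-$ for all $j$ and all small $t>0$. Evaluating Lemma 4.2(i) at $c_1$ shows that $0\in\operatorname{conv}\{e_j\}$. Hence $(1-t)z_1\in T^-$, contrary to the choice of $z_1$. Thus $T^-$ is empty.

*Step 3: the efficient set is not closed.* By Lemma 3.1(iii) and the domination property, there are $x_n\in\operatorname{Eff}(g,S)$ with

$$g^1(x_n)\le(1-1/n)\,y+(1/n)\,g^1(e_1).$$

By (2), $x_n\notin U$. A cluster point $\bar x$ thus lies outside $U$ and satisfies $g^1(\bar x)\le y$. Step 2 gives $g^1(\bar x)=g^1(0)$, and (3) shows that $\bar x$ is not efficient. □

**Remark 5.2** By (2), all quasi $C_1$-convex maps near the first component of $f$ are constant on $U$. Hence Theorem 3.1(i) cannot be obtained by strictly quasiconvex approximation.

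## 6 LP ill-posedness for polyhedral cones

In this section $C$ is polyhedral, so $V$ is finite and every face of $C^*$ is exposed. We first turn a locked triple into an open set of ill-posed problems.

**Lemma 6.1** Let $\ell_0,\ell_*\in V$ generate a two-dimensional face of $C^*$, and suppose that $\ell_0\in\operatorname{span}(V\setminus\{\ell_0\})$. Let $f:\mathbb R^m\to\mathbb R^p$ be such that $\ell f$ is semiconvex and quasiconvex for every $\ell\in V$. If the following conditions hold:

(i) $(k,a,b)$ is locked for $(f,\ell_0)$ on $Z$;

(ii) $\ell_0f<\ell_0f(a)$ on a segment $[k-d,k+d]$, which contains a point $\kappa$;

(iii) $\ell_*f$ equals its global minimum on a neighbourhood of $[s,\kappa]$, where $s=\frac12(a+b)+\tau d$;

(iv) some affine function $\zeta$ is negative on $Z$ and satisfies $\zeta(s)=\zeta(\kappa)>0$;

then there is a robustly ill-posed map on $\mathbb R^m$.

*Proof* Choose $\rho>0$ such that $\ell_0f<\ell_0f(a)$ on $k+D$, where $D=[-d,d]+B(0,\rho)$. Put $U=\operatorname{int}B(s,\tau\rho)$. By Lemma 4.1, $\ell_0f=\ell_0f(a)$ on $U$. In particular, $\kappa\notin U$.

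Let $q(z)=\zeta(z)+\varepsilon\|z-s\|^2$, with $\varepsilon>0$ so small that $q<0$ on $Z$. On $[s,\kappa]$, the function $q$ is positive and has its unique minimum at $s$. Choose $r>0$ so small that, on $O=[s,\kappa]+B(0,r)$, the function $\ell_*f$ is minimal, $q>0$, and $q>q(s)$ outside $U$. The function

$$\beta(z)=\Big(1-\frac{d(z,[s,\kappa])^2}{r^2}-\frac{\|z-s\|^2}{2\|\kappa-s\|^2}\Big)_+^2$$

is quasiconcave, has Lipschitz gradient and vanishes outside $O$. Its unique maximizer is $s$, and $\beta(\kappa)=1/4$.

Choose $v$ with $\ell_0(v)=0$ and $\ell_*(v)=1$. Choose $w\in C$ such that $\ell_0$ and $\ell_*$ are the only elements of $V$ vanishing at $w$. Define

$$\tilde f=f-\beta v+\Lambda q_+w.$$

Then $\tilde f=f$ on $\{q\le0\}\supseteq Z$, and $\ell_0\tilde f=\ell_0f$ everywhere. The function $\ell_*\tilde f=\ell_*f-\beta$ is quasiconvex by Lemma 2.3. The remaining functions $\ell\tilde f$ are quasiconvex for large $\Lambda$ by Lemma 2.4.

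Increasing $\Lambda$, we also have $\ell\tilde f>\ell\tilde f(s)$ on the compact set $O\setminus U$, for all $\ell\in V\setminus\{\ell_0\}$. Outside $O$, we have $\ell_*\tilde f\ge\ell_*\tilde f(\kappa)+1/4$.

Let $S$ contain a ball that includes $Z$, $k+D$ and $O$. Let $g\in\mathcal Q(S)$ be sufficiently close to $\tilde f$, and put $t=\ell_0g(a)$. By (i) and Lemma 4.1,

$$\ell_0g=t\ \text{ on }U,\qquad \ell_0g(\kappa)<t.\tag{4}$$

The strict inequalities above give, for $z\in S\setminus U$,

$$\ell_*g(z)\le\ell_*g(\kappa)\ \Longrightarrow\ \ell g(s)<\ell g(z)\quad\text{for all }\ell\in V\setminus\{\ell_0\}.\tag{5}$$

Suppose that $\operatorname{Eff}(g,S)$ is closed, and consider

$$E=\{z\in\operatorname{Eff}(g,S):\ \ell_*g(z)\le\ell_*g(\kappa),\ \ell_0g(z)<t\}.$$

This set is nonempty by the domination property at $\kappa$, and it misses $U$. A point $z\in\operatorname{cl}E$ cannot satisfy $\ell_0g(z)=t$, since by (4) and (5) it would be dominated by $s$. Hence $E$ is compact.

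Let $e$ minimize $\sum_{\ell\ne\ell_0}\ell g$ on $E$. By continuity, there is $x\in[e,s]$ with

$$\ell_0g(e)<\ell_0g(x)<t.\tag{6}$$

Choose an efficient point $e'$ with $g(e')\le g(x)$. Quasiconvexity and (5) give

$$\ell g(e')\le\ell g(x)\le\ell g(e)\qquad(\ell\in V\setminus\{\ell_0\}).$$

Thus $e'\in E$, and the choice of $e$ forces equality throughout. As $\ell_0$ is a linear combination of the other forms, $\ell_0g(x)=\ell_0g(e)$. This contradicts (6). □

We next reduce a nonsimplicial cone to one of two types. Reductions of polyhedral cones by positive projections are used for a different purpose in [2]. Here we must also control the images of the extreme rays. By the *generators* of a polyhedral cone we mean one nonzero vector from each extreme ray.

**Lemma 6.2** Let $F$ be a pointed polyhedral cone that is not simplicial, but whose proper faces are simplicial. There is a linear projection $\Pi$ of $\operatorname{span}F$ onto a subspace $H$ with the following properties. The cone $\Gamma=\Pi(F)$ is pointed, with generators $\lambda_1,\dots,\lambda_N$. Each $\lambda_j$ is a combination, with positive coefficients, of a set $G_j$ of generators of $F$ that $\Pi$ maps to positive multiples of $\lambda_j$. Moreover, one of the following holds:

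(A) The $\lambda_j$ span $H$ after any two are removed. Every generator of $F$ is mapped to a positive multiple of some $\lambda_j$ or into the relative interior of $\Gamma$.

(B) We have $\dim H=3$, $N=4$ and $\lambda_1+\lambda_3=\lambda_2+\lambda_4$. Every generator of $F$ is mapped to a positive multiple of some $\lambda_j$.

*Proof* We use induction on $n=\dim F$, and assume that the identity does not have the required properties. We first find a hyperplane $H'$ of $\operatorname{span}F$ containing all generators except two, $\ell'$ and $\ell''$, which lie on opposite sides, such that $F'=F\cap H'$ is not simplicial.

Suppose that $F$ has at least $n+2$ generators. Since (A) fails, some hyperplane $H'$ contains all but at most two of them. It contains at least $n$ generators, so $F'$ is not simplicial. Hence $F'$ is not a face, and there is a generator on each side of $H'$.

Suppose that $F$ has $n+1$ generators. Their linear relation is unique up to scaling. It involves all of them, since otherwise $n$ of them would generate a nonsimplicial proper face. By pointedness and extremality, it has at least two terms of each sign. Since (B) fails, at least three terms have the same sign. Let $\ell',\ell''$ be two of these, and let $H'$ be spanned by the other $n-1$ generators. After rescaling, $\ell'+\ell''$ belongs to $H'$ and has a negative coordinate in that basis. Thus $F'$ has more than $n-1$ extreme rays.

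In either case, rescale so that $\mu=\ell'+\ell''\in H'$. The cone $F'$ has dimension $n-1$ and is generated by $\mu$ and the generators of $F$ lying in $H'$. Its proper faces are sections of proper faces of $F$. Such a section either is a face of a simplicial cone, or arises from one by replacing $\ell',\ell''$ with $\mu$. Hence it is simplicial, and induction gives a projection $\Pi'$ for $F'$.

If $\mu$ lies in a proper face of $F$, then $\ell',\ell''$ generate a two-dimensional face, and $\mu$ generates an extreme ray of $F'$. Otherwise, $\mu$ is relatively interior to $F'$. If $\mu$ is extreme, or if (A) holds for $F'$, extend $\Pi'$ by $\Pi\ell'=\Pi\ell''=\frac12\Pi'\mu$. This projection has all the required properties.

It remains to treat the case where (B) holds for $F'$ and $\mu$ is relatively interior. Divide the generators of $F'$ into two classes: those mapped to the rays of $\lambda_1,\lambda_2$, and those mapped to the rays of $\lambda_3,\lambda_4$. Let $\alpha$ be a linear form on $H'$ that is positive on the first class and zero on the second. Let $\alpha'$ have the reverse property.

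Write $\mu=\nu+\nu'$, with $\nu$ and $\nu'$ in the cones generated by the respective classes. Both are nonzero, and we normalize $\alpha(\nu)=\alpha'(\nu')=1$. Define

$$\Pi\ell=\alpha(\ell)\nu+\alpha'(\ell)\nu'\quad(\ell\in H'),\qquad \Pi\ell'=\ell'.$$

Then $\Pi\mu=\mu$, so $\Pi\ell''=\ell''$. Now (B) holds with the generators $\ell',\nu,\ell'',\nu'$. □

**Theorem 6.1** If the following conditions hold:

(i) $C$ is polyhedral and not simplicial;

(ii) $m\ge6$;

then there is a robustly ill-posed map on $\mathbb R^m$.

*Proof* Apply Lemma 6.2 to a minimal nonsimplicial face $F$ of $C^*$, taking its generators from $V$. Choose $w_F\in C$ with $F=\{\ell\in C^*:\ell(w_F)=0\}$. Extend $\Pi$ to a linear map from $\mathbb R^p$ to $H$. By adding a large multiple of the map $\ell\mapsto\ell(w_F)\sum_j\lambda_j$, we arrange that $\Pi(C^*)\subseteq\Gamma$.

In each case below, we construct $\varphi:\mathbb R^m\to H$ such that $\lambda\varphi$ is semiconvex for all $\lambda\in\Gamma$ and quasiconvex for all $\lambda\in\Pi(V\cap F)$. We then define $f$ by

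$$\ell f(z)=(\Pi\ell)(\varphi(z))+\Lambda'\ell(w_F)\|z\|^2\qquad(\ell\in\mathbb R^p).$$

For large $\Lambda'$, the functions $\ell f$ with $\ell\in V\setminus F$ are convex. Thus $\ell f$ is semiconvex and quasiconvex for every $\ell\in V$. For $\ell\in G_j$, it is a positive multiple of $\lambda_j\varphi$.

We shall take $\ell_0\in G_1$ and $\ell_*\in G_j$, where $\lambda_1,\lambda_j$ generate a two-dimensional face of $\Gamma$. The inverse image of that face in $F$ is a proper face, hence simplicial. Therefore $\ell_0,\ell_*$ generate a two-dimensional face of $C^*$. Since $\lambda_1$ is a linear combination of the other $\lambda_i$, we also have $\ell_0\in\operatorname{span}(V\setminus\{\ell_0\})$. It will remain to check (i)–(iv) of Lemma 6.1.

Put $\chi(t)=0$ for $t\le0$, $\chi(t)=\sin^2(2\pi t)$ for $0\le t\le1/4$, and $\chi(t)=1$ for $t\ge1/4$. This function is nondecreasing and log-concave, with Lipschitz derivative.

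**Case A.** Relabel so that $\lambda_1,\lambda_2$ generate a two-dimensional face. Apply Lemma 4.2, and let $J=\{3,\dots,N\}$. Put $k_j=e_j$ for $j\in J$. For $i=1,2$, put $k_i=te_i$, with $t\in\,]1,2]$ so close to $1$ that $\langle e_j,k_i\rangle<\theta$ for all $j\in J$.

Let $e$ be the third coordinate vector, and for $h>4$ set

$$s=he,\qquad \kappa=k_1+he,\qquad \Delta_1=k_1+\mathbb Re,\qquad \Delta_2=\operatorname{conv}\{k_2,s,\kappa\}.$$

The points of $\Delta_2$ of height at most $1$ project to within $O(1/h)$ of $k_2$. Hence, for large $h$, both $\Delta_i$ have positive distance from $B(0,1)$. They also have positive distance from the half-spaces $\{\langle e_j,\cdot\rangle\ge\theta\}$, $j\in J$.

Take $\rho>0$ smaller than these distances, and put $\beta_i=\chi(1-d(\cdot,\Delta_i)^2/\rho^2)$. This function is quasiconcave, has Lipschitz gradient, and equals $1$ near $\Delta_i$. Choose $v_1,v_2\in H$ with $\lambda_i(v_j)=\delta_{ij}$ for $i,j\le2$. Choose $w\in H$ with $\lambda_1(w)=\lambda_2(w)=0$ and $\lambda_j(w)>0$ for $j\in J$. Define

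$$\varphi=\psi_J-\beta_1v_1-\beta_2v_2+\Lambda(\|\cdot\|^2-1)_+w.$$

For $i=1,2$, the function $\lambda_i\psi_J$ is convex and nonnegative, and vanishes where $\beta_i>0$. Hence $\lambda_i\varphi$ is quasiconvex by Lemma 2.3, and takes its minimum value $-1$ near $\Delta_i$. The finitely many $\lambda\in\Pi(V\cap F)$ outside these two rays satisfy $\lambda(w)>0$. For them, Lemmas 4.2(iii) and 2.4 give quasiconvexity when $\Lambda$ is large.

We have $\lambda_j\varphi(k_j)<0=\lambda_j\varphi(0)$ for every $j$. By Lemma 4.3, a triple $(k_1,\eta e_1,-\eta e_1)$ is locked for $(f,\ell_0)$ on $B(0,3)$. Lemma 6.1 now applies with $\ell_*\in G_2$, $d=(h/\tau)e$ and $\zeta(z)=\langle e,z\rangle-4$.

**Case B.** Let $\sigma$ interchange $z_1$ with $z_2$, $z_3$ with $z_4$, and $z_5$ with $z_6$. Put

$$\begin{aligned}
\beta^+(z)&=\chi(z_1-z_3-\tfrac12)\,\chi(z_2-z_4-\tfrac12),\\
\beta^-(z)&=\chi(-z_1-z_6-\tfrac12)\,\chi(-z_2-z_5-\tfrac12),\\
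q(z)&=\max\{-z_3,-z_5\}+\tfrac14\big(\|z\|^2/300^2-1\big).
\end{aligned}$$

The functions $\beta^\pm$ are log-concave and $\sigma$-invariant, with Lipschitz gradients. The function $q$ is strongly convex. Define

$$\begin{aligned}
\varphi_1&=\chi(z_2)-\beta^-+\Lambda q_+,&\qquad \varphi_2&=\varphi_1\circ\sigma,\\
\varphi_3&=-\chi(z_2)-\beta^++\Lambda(q\circ\sigma)_+,& \varphi_4&=\varphi_3\circ\sigma.
\end{aligned}$$

On $\{q\le0\}$ we have $z_5\ge-1/4$, so $\beta^->0$ implies $\chi(z_2)=0$. On $\{q\circ\sigma\le0\}$ we have $z_4\ge-1/4$, so $\beta^+>0$ implies $\chi(z_2)=1$. By Lemmas 2.3 and 2.4, all four semiconvex functions $\varphi_i$ are quasiconvex for large $\Lambda$. Since $\varphi_1+\varphi_3$ is $\sigma$-invariant, it equals $\varphi_2+\varphi_4$. There is therefore a map $\varphi:\mathbb R^m\to H$ with $\lambda_i\varphi=\varphi_i$.

Consider the following points, where $b_j=\sigma a_j$ and any further coordinates are zero:

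$$\begin{aligned}
a_1&=(7,3,8,14,1,2),& b_1&=(3,7,14,8,2,1),\\
a_2&=(-5,4,0,4,0,28),& b_2&=(4,-5,4,0,28,0),\\
a_3&=(-7,-3,2,1,14,8),\quad& b_3&=(-3,-7,1,2,8,14),\\
a_4&=(5,-4,28,0,4,0),& b_4&=(-4,5,0,28,0,4).
\end{aligned}$$

Each row below gives a triple $(k,a,b)$. In the second and last rows $k=6a-5b$, and in the others $k=2a-b$. All points have norm less than $300$, and the term containing $\Lambda$ vanishes in every displayed value.

| $i$ | $a$ | $b$ | $k$ | $\varphi_i(k)$ | $\varphi_i(a)$ |
|---|---|---|---|---|---|
| 1 | $a_1$ | $b_1$ | $(11,-1,2,20,0,3)$ | $0$ | $1$ |
| 1 | $a_2$ | $b_4$ | $(-10,-1,0,-116,0,148)$ | $0$ | $1$ |
| 1 | $a_3$ | $b_2$ | $(-18,-1,0,2,0,16)$ | $-1$ | $0$ |
| 1 | $a_4$ | $b_3$ | $(13,-1,55,-2,0,-14)$ | $-1$ | $0$ |
| 3 | $a_1$ | $b_4$ | $(18,1,16,0,2,0)$ | $-2$ | $-1$ |
| 3 | $a_2$ | $b_1$ | $(-13,1,-14,0,-2,55)$ | $-2$ | $-1$ |
| 3 | $a_3$ | $b_3$ | $(-11,1,3,0,20,2)$ | $-1$ | $0$ |
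| 3 | $a_4$ | $b_2$ | $(10,1,148,0,-116,0)$ | $-1$ | $0$ |

Let $Z$ consist of these points and their images under $\sigma$. Let $S\supseteq Z$, and let $g\in\mathcal Q(S)$ be sufficiently close to $f$ on $Z$. By (1), each row gives

$$\ell g(a)\le\ell g(b)\qquad(\ell\in G_i).\tag{7}$$

Put $y=\sum_jg(b_j)-\sum_jg(a_j)$. For each of $i=1,3$, every $a_j$ and every $b_j$ occurs exactly once in the table. Hence $\lambda_1(y)\ge0$ and $\lambda_3(y)\ge0$. The images of the rows under $\sigma$ give $\lambda_2(y)\le0$ and $\lambda_4(y)\le0$ in the same way.

Since $\lambda_1+\lambda_3=\lambda_2+\lambda_4$, all four numbers vanish. Consequently, every inequality (7) is an equality. In particular, the first row is locked for $(f,\ell_0)$ on $Z$.

For this row, $\tau=1/4$. Take $d=(120,0,0,-120,0,0)$ and $\kappa=k+d/5$, so that

$$s=(35,5,11,-19,\tfrac32,\tfrac32),\qquad \kappa=(35,-1,2,-4,0,3).$$

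On $[k-d,k+d]$ we have $z_2=-1$ and $q<0$, and hence $\varphi_1\le0<\varphi_1(a_1)$. Near $[s,\kappa]$, the function $\varphi_4=-\chi(z_1)-\beta^++\Lambda q_+$ equals its global minimum $-2$. Lemma 6.1 applies with $\ell_*\in G_4$ and $\zeta(z)=z_1-20$. □

## 7 Characterizations of generic LP well-posedness in terms of the ordering cone

We can now state the classification.

**Theorem 7.1** Let $C$ be linearly isomorphic to a finite product of cones, each of which is polyhedral or round. Let $S$ be compact and convex, with $\dim S\ge6$. The following statements are equivalent:

(i) $C$ is simplicial or round;

(ii) $\operatorname{Eff}(f,S)=\operatorname{WEff}(f,S)$ for generic $f\in\mathcal Q(S)$;

(iii) problem (P) is LP well-posed for generic $f\in\mathcal Q(S)$;

(iv) the LP well-posed problems are dense in $\mathcal Q(S)$.

If at least one factor is round, it is enough to assume $\dim S\ge2$.

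*Proof* Theorem 3.1 and Lemma 2.2 give (i)⇒(ii)⇒(iii), and (iii)⇒(iv) is immediate. If (i) fails, then either $C$ is polyhedral and nonsimplicial, or it is the product of a round cone and another cone of positive dimension. Theorem 6.1 or Theorem 5.1, together with Remark 5.1, shows that (iv) fails. □

A polyhedral cone is never round, which gives the first special case.

**Corollary 7.1** If $C$ is polyhedral and $\dim S\ge6$, then LP well-posedness is generic in $\mathcal Q(S)$ if and only if $C$ is simplicial. Otherwise, the ill-posed problems have nonempty interior.

Recall that a cone is *symmetric* if it is self-dual and its linear automorphisms act transitively on its interior.

**Corollary 7.2** If $C$ is symmetric and $\dim S\ge2$, then LP well-posedness is generic in $\mathcal Q(S)$ if and only if $C$ is simplicial or irreducible. Otherwise, the ill-posed problems have nonempty interior.

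*Proof* A symmetric cone is a product of irreducible symmetric cones, and every nonzero face of an irreducible symmetric cone is again irreducible and symmetric (see [7]). Since two-dimensional pointed cones are reducible, each factor is a half-line or is round. Apply Theorems 3.1 and 7.1. □

**Remark 7.1** By Theorem 3.1(iii), the bound $\dim S\ge2$ in Theorem 7.1 and Corollary 7.2 is sharp. We do not claim that the bound $\dim S\ge6$ is sharp. Case A of Theorem 6.1 uses only three variables.

**Remark 7.2** No such obstruction occurs for continuous $C$-convex objectives. For every ordering cone, $f+\varepsilon\|\cdot\|^2c$ then belongs to the set $\mathcal G$ of Theorem 3.1.

## 8 Conclusions

For continuous quasiconvex problems on compact convex sets, generic LP well-posedness depends on the geometry of the order. Among finite products of polyhedral and round cones, it holds on all feasible sets exactly for the simplicial cones and the round cones. In particular, it is not preserved under products of cones. For every other cone in this class, in six or more variables, the compactness of the efficient set required in [14] cannot be secured by a small change of the objective within the quasiconvex class. We have not determined what happens for cones outside this class that are not covered by Theorem 5.1, nor the least number of variables needed for each polyhedral cone.
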